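# Learning motion from still pictures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time delays in the learning rule and time-irreversible examples have been proposed as the two ingredients that any physical system needs in order to learn a dynamical behavior. Here we prove that neither is needed in the chemotactic particle model put forward to illustrate this principle. For any compact family of periodic, collision-free choreographies and any accuracy, we construct one swarm that learns each member of the family from its frames. The frames are held still beside marker particles, mixed with a fixed set of other pictures, and shown in any order. More generally, the swarm can approximate any continuous vector field on a torus and display it as shape change and locomotion. The learning rule may be free of delays, and the learned mobilities are then exactly reciprocal. The swarm contains many helper particles and performs in slow motion. It does so for all time, provided that it starts near a prescribed configuration, that the propulsion speed, noise and learning threshold are small, and that forgetting is slow. Conversely, for instantaneous fields and no noise, steered periodic motion with reciprocal mobilities requires steric contact and unequal signal strengths, and obeys a sharp speed limit.

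---

Nothing moves on the pages of a flip book. They can be studied one at a time, in any order, and a reader who sees the page numbers can still reconstruct the dance. Can a material do the same?

In physical learning, a system acquires a function because its interactions adapt to examples [1]. Mandal et al. [2] extended this idea from static to dynamical functions. They identified two requirements, meant to hold on every platform: a delay in the learning rule, and examples that break time-reversal symmetry. Together these produce asymmetric couplings, the classical route to sequences and limit cycles [3,4]. In their simulations, chemotactic particles trained in this way form a rotating ring or chase a target. Later work has trained trajectories with contrastive rules [5] and limit cycles with Hebbian plasticity [6], again from time-dependent signals.

Here we ask how many behaviors the particles of Ref. [2] can learn, and how little their trainer has to provide. With enough helpers, and under the conditions of Theorem 1, they can learn every collision-free choreography, and still pictures are enough. We do not dispute the role of the two ingredients in producing asymmetric mobilities. We show that asymmetric mobilities are unnecessary.

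*Particles with learned mobilities.*—We use the model in the main text of Ref. [2], which has no angular inertia, and identify the plane with $\mathbb C$. Particle $j$, at position $r_j$, emits its own chemical:

$$\partial_t c_j=\tau_c^{-1}\mathbf 1_{|x-r_j|\le \ell_c}-\lambda c_j+D\nabla^2c_j. \tag{1}$$

During training the positions are imposed, and the mobilities, initially zero, obey

$$\dot\omega_{ij}=\alpha\,[c_j(r_i,t)-c_0]-\omega_{ij}/\tau_0 . \tag{2}$$

During retrieval the mobilities are frozen, and

$$\dot r_i=v_0u_i+S_i+\xi_i,\qquad u_i=\frac{F_i}{|F_i|},\qquad F_i=\sum_{j\ne i}\omega_{ij}\nabla c_j(r_i,t). \tag{3}$$

Here $\xi_i$ is a bounded noise and $S_i=-\sum_{j\neq i}\nabla_iV(|r_i-r_j|)$ is the steric force. When the signal $F_i$ vanishes, $u_i$ may be any vector of length at most one, as is usual for discontinuous equations [7].

The positive constants $\tau_c,\lambda,D,\alpha$ and $\ell_c<r_c$ are arbitrary and fixed. The potential $V$ is $C^1$ and vanishes beyond the contact distance $r_c$. On $(0,r_c]$ it is $C^2$ and decreasing, with $V''(r_c^-)>0$. The potential of Ref. [2] has these properties. We write $K$ for the steady field of a particle at rest at the origin. *Instantaneous fields* means that $c_j(x,t)$ is replaced by $K(x-r_j(t))$, which removes all delays.

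*Motion without asymmetry.*—Take instantaneous fields and three touching particles in a row. Let neighbors attract reciprocally, the second pair twice as strongly as the first. The signals along the row are proportional to $(1,1,-2)$ and sum to zero. The directions $u_i$ are $(1,1,-1)$ and do not. Since steric forces cancel in the sum, the row advances at speed $v_0/3$.

Clusters are known to move for related reasons. Examples are identical phoretic particles [8] and, closest to our setting, constant-speed particles that turn towards each other [9]. We show that this effect can drive a general-purpose learner.

*Learning from a slide show.*—We call $N_0$ of the particles *pupils* and the others *helpers*. A *pose* is a configuration of the pupils with all distances greater than $r_c$. A *behavior* is given by continuous maps $X,Y,Z,\Gamma$ on a torus $\mathbb T^d$, with values in $\mathbb R^d$, $\mathbb C$, $\mathbb R$ and the set of poses. It describes a body with internal state $\psi$, position $z$ and heading $\theta$:

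$$\frac{d\psi}{ds}=X(\psi),\quad \frac{dz}{ds}=e^{\mathrm i\theta}Y(\psi),\quad \frac{d\theta}{ds}=Z(\psi),\quad r_i=z+e^{\mathrm i\theta}\Gamma_i(\psi).$$

Any continuous vector field on a closed ball extends to a torus, so multistable and chaotic systems are included.

A *movie* $p=(p^1,\dots,p^M)$ is a list of poses, called frames. A *repertoire* is a compact set $\mathcal P$ of movies with $M$ frames, together with a behavior for each movie, jointly continuous in $(\psi,p)$. In the main example, $d=1$, $X=1$, $Y=Z=0$, and $\Gamma(\cdot,p)$ interpolates linearly and cyclically between the frames. The set $\mathcal P$ can then consist of all movies in a given disc whose interpolation keeps the pupils a given margin away from contact.

A *slide show* is a finite list of contact-free configurations of all particles, called pictures, each with a time fraction. To play it, the trainer holds each picture still for a time proportional to its fraction, and repeats the cycle. The moves between pictures are arbitrary and may be as slow as desired.

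**Theorem 1.** For every repertoire and every $\varepsilon>0$, there are a particle number $N$, constants $\nu,\delta,t_0,c_*>0$, and starting configurations $r^*(\psi,p)$ with the following property. For each threshold $0<c_0<c_*$, there is a slide show such that:

(a) The time fractions and the positions of the helpers do not depend on the movie $p$. Each picture is either independent of $p$ or has the pupils in one of the frames of $p$.

(b) Play the show for any $p\in\mathcal P$, in any order. Take the holding times, then $\tau_0$, then the total duration large enough. Start retrieval with zero fields, from a configuration without overlaps within $\delta$ of $r^*(\psi_0,p)$, with $0<v_0<\delta$ and $|\xi_i|\le\delta v_0$. Then every solution admits Lipschitz functions $\psi,z,\theta$, with $|\psi(0)-\psi_0|\le\varepsilon$, such that each pupil satisfies

$$|r_i-z-e^{\mathrm i\theta}\Gamma_i(\psi,p)|\le\varepsilon\qquad\text{for all }t\ge0. \tag{4}$$

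In the slow time $s=\nu v_0t$, for almost every $t\ge t_0$,

$$\Big|\frac{d\psi}{ds}-X(\psi,p)\Big|+\Big|e^{-\mathrm i\theta}\frac{dz}{ds}-Y(\psi,p)\Big|+\Big|\frac{d\theta}{ds}-Z(\psi,p)\Big|\le\varepsilon. \tag{5}$$

(c) The same holds with instantaneous fields in training, in retrieval, or in both. If they are used in training, then $\omega_{ij}=\omega_{ji}$ exactly.

Part (c) removes the first ingredient of Ref. [2]. Playing the show alternately forwards and backwards makes the training exactly time-reversible, which removes the second. With the diffusing fields (1), the Péclet number during training can be arbitrarily small.

The order of the frames must be conveyed somehow, because a movie and its reverse have the same frames. Here it is conveyed in space: each frame is shown beside its own helpers, which act as page numbers. Note that the shape error (4) never accumulates, whereas Eq. (5) allows a slow drift of phase, position and heading.

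*How the swarm works.*—The proof, given in Methods, combines three devices.

A *cart* is a cluster of nine particles that push towards its center. It rests when they aim exactly, and it translates or turns when its three outer particles, the *thrusters*, aim slightly aside. The angles of the carts store the current state.

A *relay* is a free particle held at a maximum of its chemical landscape. Other particles displace it, so its own field carries a nonlinear function of their positions. Sums of such fields approximate any continuous function. One group of relays reads the carts and positions the pupils. Another steers the thrusters.

A *marker* is a relay that stood beside one frame during training. Its mobilities towards the pupils record that frame, and its displacement during retrieval passes the record to the steering relays.

This wiring contains feedback loops and seems to require asymmetry. However, Eq. (3) ignores the magnitude of $F_i$. If the mobilities decrease steeply from one layer to the next, each particle responds to earlier layers and hardly notices later ones, even for symmetric $\omega$. The loops are closed by contact: the thrusters belong to the last layer, but they push on the first.

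Steeply decreasing weights were used to simulate asymmetric networks by symmetric Hopfield networks [10], where a Lyapunov function forces the computation to end. Steric feedback removes that limit. Other universality results concern linkages [11], recurrent networks with freely chosen weights [12], and Brownian ratchets [13]. We know of none for the present model or for learning from reversible examples by its local rule.

*What reciprocal swarms need.*—Contact and unequal signals are both unavoidable.

**Theorem 2.** Let $\omega$ be symmetric, the fields instantaneous and the noise zero. Consider a solution of Eq. (3) that is periodic up to a rigid displacement, and on which the signals do not all vanish identically. Then $|S_i|\ge v_0$ for some particle at some time. Moreover,

$$\frac{\langle|\dot r|^2\rangle}{v_0^2}\le 1-\frac{\langle|F|\rangle^2}{\langle|F|^2\rangle}, \tag{6}$$

where the averages are over particles and one period. For every $N\ge3$ and small $v_0$, a moving row of $N$ particles attains equality.

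*Conclusions.*—A local rule without delays, exposed to examples without an arrow of time, can teach a swarm any member of a prescribed repertoire. Theorem 1 is an existence result. It gives no useful bound on $N$, and the mobilities span many scales and must be trained precisely. It also assumes a start near the working configuration, whereas the simulations of Ref. [2] assemble from random positions. Whether a universal swarm can assemble itself remains open.

## Materials and Methods

Lengths are measured in units of $\sqrt{D/\lambda}$, and a dot denotes the Euclidean product. The unit vectors $n_k=e^{2\pi\mathrm ik/3}$, with $k$ taken modulo 3, satisfy

$$\sum_kn_k=0,\qquad \sum_kn_k(n_k\cdot x)=\tfrac32x. \tag{7}$$

### Field created by a slow or distant particle

Let $\Phi_u=\tau_c^{-1}e^{-\lambda u}e^{uD\nabla^2}\mathbf 1_{|x|\le\ell_c}$. For zero initial fields,

$$c_j(x,t)=\int_0^t\Phi_u(x-r_j(t-u))\,du,\qquad K=\int_0^\infty\Phi_u\,du.$$

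The heat kernel gives $|\nabla^m\Phi_u|\le Cu^{-m/2}e^{-\lambda u}$ for $m=0,1,2$. If particle $j$ has speed at most $v$ up to time $t$, then $|r_j(t-u)-r_j(t)|\le vu$, and hence

$$|\nabla c_j(x,t)-\nabla K(x-r_j(t))|\le C(v+e^{-\lambda t}). \tag{8}$$

For $|x|>\ell_c$, the field $K$ is a positive multiple of the Bessel function $K_0(|x|)$. The large-argument asymptotics of Bessel functions give, for a unit vector $n$,

$$K(x-Rn)/K(R)\longrightarrow e^{n\cdot x}\qquad(R\to\infty) \tag{9}$$

in $C^2$ on bounded sets.

### Carts

Put $\rho=r_c/\sqrt3$. The reference cart $(r_i^0)$ has three *cores* at $\rho n_k$, three *shell* particles at $-2\rho n_k$, and three *thrusters* at $\rho(3n_k+n_{k+1})$. Their distances from the center are $\rho$, $2\rho$ and $\sqrt7\rho$, so $\sum|r_i^0|^2=36\rho^2$. Exactly fifteen pairs are at distance $r_c$, and all others are farther apart. We assign them positive stresses:

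| Contact | Stress $g^*$ |
|---|---|
| core $k$, core $k+1$ | $1/\sqrt3+2/\sqrt{21}$ |
| shell $k$, core $k+1$ | $1/\sqrt3-1/\sqrt{21}$ |
| shell $k$, core $k+2$ | $1/\sqrt3+1/\sqrt{21}$ |
| thruster $k$, core $k$ | $4/\sqrt{21}$ |
| thruster $k$, shell $k+2$ | $1/\sqrt{21}$ |

Direct substitution shows that repulsions of these strengths add up, on each particle, to the outward unit vector $r_i^0/|r_i^0|$. A positive stress on a rigid framework is a standard stabilizing device [14].

For a configuration near a rigid copy of the reference, define its center, angle and deformation by

$$z=\tfrac19\sum_i r_i,\qquad \theta=\arg\sum_i r_i\overline{r_i^0},\qquad \Delta=\max_i|r_i-z-e^{\mathrm i\theta}r_i^0|.$$

**Lemma 1.** There are $C,\Delta_0>0$, depending only on $V$, with the following property. Let nine particles start without overlaps and obey $\dot r_i=v_0u_i+S_i$ on $[0,T]$, with only mutual steric forces, $|u_i|\le2$ and $\Delta\le\Delta_0$. Then $|S_i|\le Cv_0$ and

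$$\dot z=\frac{v_0}9\sum_iu_i,\qquad \dot\theta=\frac{v_0}{36\rho^2}\sum_i(\mathrm ie^{\mathrm i\theta}r_i^0)\cdot u_i+O(v_0\Delta). \tag{10}$$

If, for $t\ge t_0$, each $u_i$ is also within $\Delta_0$ of the inward direction $-e^{\mathrm i\theta}r_i^0/|r_i^0|$, then on $[0,T]$

$$\Delta(t)\le C[\Delta(0)+v_0(1+t_0)]. \tag{11}$$

*Proof.* Let $d_e$ be the fifteen contact lengths and $B=\partial d/\partial r$. The cart is built from one edge by attaching each new particle to two earlier ones along non-parallel directions. Thus $B$ has rank 15, and its kernel consists of the rigid motions. For small $\Delta_0$, it follows that $|B^{\mathsf T}g|\ge c|g|$ for all $g$. The inverse function theorem also gives $\Delta\le C\max_e|d_e-r_c|$.

Set $g_e=-V'(d_e)/v_0$, so that $\dot r=v_0(u+B^{\mathsf T}g)$. The quantity $W=\sum_eV(d_e)/v_0^2$ is comparable to $|g|^2$, vanishes initially, and satisfies

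$$\dot W=-u\cdot B^{\mathsf T}g-|B^{\mathsf T}g|^2.$$

This is negative when $|g|$ is large, so $|g|\le C$. Steric forces, speeds and overlaps are therefore $O(v_0)$.

Steric forces have zero sum, which gives $\dot z$. Differentiating the definition of $\theta$ gives

$$\dot\theta=\frac{\sum_i(\mathrm ie^{\mathrm i\theta}r_i^0)\cdot\dot r_i}{36\rho^2+O(\Delta)}.$$

Steric forces also have zero torque, so they contribute $O(v_0\Delta)$. This proves Eq. (10).

Finally, consider

$$L=\sum_e\big[V(d_e)/v_0+g_e^*(d_e-r_c)\big]=\sum_eg_e^*(d_e-r_c)_++O(v_0).$$

With $w=B^{\mathsf T}(g^*-g)$, we have

$$\dot L=v_0\big[w\cdot(u+B^{\mathsf T}g^*)-|w|^2\big].$$

For $t\ge t_0$, the choice of $g^*$ gives $|u+B^{\mathsf T}g^*|\le C\Delta_0$. If some contact is open, its $g_e$ is zero, so $|w|\ge c\min_e g_e^*$ and $\dot L<0$ for small $\Delta_0$. If no contact is open, $L=O(v_0)$. Hence $L(t)\le\max\{L(t_0),Cv_0\}$ for $t\geq t_0$. Up to time $t_0$ the particles move by $O(v_0t_0)$, and Eq. (11) follows. ∎

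### State of the swarm

We may mollify $\Gamma$ in $\psi$, so that $\partial_\psi\Gamma$ is jointly continuous. We may also replace $(\Gamma_i,Y)$ by $(\Gamma_i+b,\,Y-\mathrm ibZ)$, which moves the origin of the body and changes errors by a constant factor. We can therefore assume $|\Gamma_i|>10r_c$.

Choose $\eta<\min(\varepsilon/2,r_c)$ so that every configuration within $2\eta$ of a value of $\Gamma$ is a pose. Choose $\Lambda>\max|\Gamma|+\eta$.

We use carts $m=0,\dots,d+2N_0$. Cart 0 is the *hub*. Its center and angle are the functions $z,\theta$ of Theorem 1, and positions below refer to its frame. Cart $m$ has center $x_m+y_m$, where $x_0=y_0=0$. The fixed points $x_m$ are more than $10r_c$ from each other and from all values of the $\Gamma_i$.

The angles of carts $1,\dots,d$ relative to the hub form $\psi$. The remaining relative angles, taken in pairs, form $a\in\mathbb C^{N_0}$. Pupil $i$ will be held near $\Lambda a_i$. The state $q=(\psi,a,y,p)$ ranges over the compact set

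$$Q=\{q:\ p\in\mathcal P,\ |E|\le\eta\},\qquad E=(\Lambda a-\Gamma(\psi,p),\ y).$$

On $Q$ we have $|a|<1$, so the angles determine $a$.

We want cart $m$ to have, in slow time, the laboratory velocity $e^{\mathrm i\theta}A_m$, where $A_m=Y+\mathrm iZx_m-y_m$. We want angular velocities $\Omega_m$ such that $\Omega_0=Z$ and

$$\frac{d\psi}{ds}=X,\qquad \Lambda\frac{da}{ds}=(\partial_\psi\Gamma)X-(\Lambda a-\Gamma).$$

These velocities give $dy_m/ds=-(1+\mathrm iZ)y_m$, and hence $d|E|/ds=-|E|$.

For a thruster of cart $m$, let $\hat t$ be its outward direction multiplied by $\mathrm i$. Define its command

$$G(q)=6A_m+\frac{12\rho}{\sqrt7}\,\Omega_m\hat t. \tag{12}$$

Suppose that each thruster's direction is the inward one plus $\nu(\hat t\cdot G)\hat t$, and that the other six particles point inward. By Eq. (7), the main terms of Eq. (10) are then exactly $\nu v_0e^{\mathrm i\theta}A_m$ and $\nu v_0\Omega_m$.

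Fix a small $\varepsilon_1>0$. All constants in the terms $O(\varepsilon_1)$ below depend only on choices made so far. We take $\varepsilon_1$ so small that errors $O(\varepsilon_1)$ in $A_m$ and $\Omega_m$ still give Eq. (5), and still give $d|E|/ds<0$ for $|E|\ge\eta/2$.

### Trackers and relays

Each particle will have a nominal position $P_i(q)$. For cart particles, this is their position in the undeformed cart. Every other particle is a *tracker*: it has weights $w_{ij}$ towards earlier particles such that its landscape

$$U_i(x,q)=\sum_jw_{ij}K(x-P_j(q))$$

has a nondegenerate local maximum at $P_i(q)$. For now, landscapes may also contain multiples of the three fixed waves $e^{-n_k\cdot x}$. These are removed at the end.

Nondegenerate maxima persist under perturbations that are $C^2$-small in $x$, uniformly on $Q$. By the implicit function theorem, all nominal positions constructed below are smooth near $Q$. Our model landscape is

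$$\Psi(x)=-\sum_ke^{n_k\cdot x},$$

which has a nondegenerate maximum at the origin by Eq. (7).

Fix $k$, an offset $x_\perp$ orthogonal to $n_k$, and coefficients $b_j$ attached to existing particles, such that

$$f(q)=1+\sum_jb_je^{n_k\cdot P_j(q)}>0\quad\text{on }Q.$$

Write $\zeta=x-Rn_k-x_\perp$. A *relay of direction $n_k$* has the landscape

$$U=-\sum_le^{-n_l\cdot\zeta}-\sum_jb_j\frac{K(x-P_j)}{K(R)}.$$

By Eq. (9), as $R\to\infty$ this converges to

$$-fe^{-n_k\cdot\zeta}-\sum_{l\ne k}e^{-n_l\cdot\zeta}=f^{1/3}\,\Psi\big(\tfrac23(\ln f)\,n_k-\zeta\big).$$

For large $R$ the relay is therefore a tracker. Its position $P$ and its field satisfy

$$P=Rn_k+x_\perp+\tfrac23(\ln f)\,n_k+o(1),\qquad \frac{K(x-P)}{K(R)}\to f^{-2/3}e^{n_k\cdot x}, \tag{13}$$

uniformly on $Q$. We place each new group of relays beyond all existing particles, with offsets at least $3r_c$ apart. Relays then touch nothing.

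**Lemma 2.** Let $h(q)$ be a continuous function of the projections $n_k\cdot P_j(q)$ of some existing particles. One can add relays responding to these particles so that a linear combination of the relay fields approximates $h(q)e^{n_k\cdot x}$ arbitrarily well, in $C^2$ on a given bounded set and uniformly on $Q$.

*Proof.* The vector $\chi=(e^{n_k\cdot P_j})_j$ ranges over a compact set. By Eq. (13), it suffices to show that the functions $(1+b\cdot\chi)^{-2/3}$, with $b$ small, span a dense space of continuous functions on that set. We differentiate in the weights, as in Ref. [15]. Suppose a signed measure annihilates all these functions. No Taylor coefficient of $(1+t)^{-2/3}$ vanishes, so derivatives at $b=0$ show that the measure annihilates every monomial. It is therefore zero. ∎

### Wiring

**Carts.** Each core has weight 1 towards the other two cores of its cart, so its nominal signal points inward. Each shell particle responds to the two cores it touches, and each thruster to the two particles it touches. We choose these weights so that the nominal signal is the inward unit vector.

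**Reading the movie.** A thruster at nominal position $P(q)$ would receive its command (12) from the landscape

$$\sum_kh_k(q)e^{n_k\cdot x},\qquad h_k=\tfrac23(n_k\cdot G)\,e^{-n_k\cdot P}. \tag{14}$$

Indeed, its gradient at $P$ equals $G$ by Eq. (7). The function $h_k$ depends only on $\psi$, $a$, $p$ and the numbers $n_k\cdot y_m$.

Fix an open disc farther than $r_c$ from every point of every frame in $\mathcal P$. For $x_*$ in this disc, a frame number $\sigma$, and $l\in\{1,2\}$, define the observable

$$\mathcal O(q)=\sum_{i=1}^{N_0}K(x_*-p_i^\sigma)\,e^{\Lambda n_l\cdot a_i}. \tag{15}$$

We claim that these observables and the $n_k$-projections of the cores determine $h_k$.

For a cart with relative angle $\varphi$, the three core projections are

$$n_k\cdot(x_m+y_m)+\rho\cos(\varphi+2\pi j/3),\qquad j=0,1,2.$$

They determine $\varphi$ and $n_k\cdot y_m$ continuously. It remains to recover $p$.

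Continue Eq. (15) analytically in $x_*$ as a sum of Bessel functions. Its logarithmic singularities locate the points of frame $\sigma$. Their strengths for $l=1,2$ give the value $a_i$ attached to each point. The $a_i$ are known and distinct on $Q$, so each point is assigned to its pupil. This proves the claim.

By the Stone–Weierstrass theorem, each $h_k$ is thus a uniform limit of polynomials in the observables and the $n_k$-projections of the cores. Fix such polynomials, accurate enough to reproduce every command within $\varepsilon_1/2$. They involve finitely many observables. We make each of the next four steps accurate enough that the total error in the commands stays below $\varepsilon_1$.

**Pupils.** Apply Lemma 2 to the cores with $h=-e^{-\Lambda n_k\cdot a_i}$, for each $k$. This gives pupil $i$ a landscape close to $\Psi(x-\Lambda a_i)$. The pupils become trackers, with a configuration as close to $\Lambda a$ as we wish, and in particular within $\eta/2$.

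**Markers.** For each observable in use, add a relay of direction $n_l$ that responds to the pupils with $b_i=-\gamma K(x_*-p_i^\sigma)$. Here $\gamma>0$ is small enough that $f\ge1/2$. Its weights

$$w_{\mathrm{marker},\,i}=\gamma K(x_*-p_i^\sigma)/K(R) \tag{16}$$

are the only weights that depend on $p$. Its function $f$ approximates $1-\gamma\mathcal O$. Since $n_k\cdot n_l\ne0$ for every $k$, Eq. (13) expresses $\mathcal O$, up to an arbitrarily small error, as a continuous function of the marker's $n_k$-projection.

**Steering.** Substitute these expressions into the polynomials, and apply Lemma 2 to the cores and markers. For each thruster we obtain a combination of relay fields that approximates Eq. (14). We add $\nu$ times this combination to the thruster's landscape, with $\nu\le1$ to be chosen. No nominal position depends on $\nu$.

**Anchors.** It remains to produce the fixed waves. We first show that the six inner particles of the hub can hold a tracker at a dense set of distant points.

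Let $U=\sum_{j=1}^6w_jK_0(|x-P_j|)$, so that $\nabla^2U=U$. The value, gradient and Hessian of $U$ at $x$ are encoded by $U$ and $(\partial_1\pm\mathrm i\partial_2)^mU$ for $m=1,2$. These five numbers are obtained from $w$ by the matrix

$$K_{|m|}(|P_j-x|)\,e^{\mathrm im\arg(P_j-x)},\qquad -2\le m\le2.$$

At $x=0$, row $m$ consists of the blocks $K_{|m|}(\rho)(n_k^m)_k$ and $(-1)^mK_{|m|}(2\rho)(n_k^m)_k$. Rows whose indices differ modulo 3 are orthogonal. Rows $1$ and $-2$ are independent because their blocks have different relative signs, and the same holds for rows $-1$ and $2$. The rank is therefore five.

By analyticity, the rank is five on a dense open subset of the plane with the six points removed. At any such point, real weights can produce $U=-2$, $\nabla U=0$ and Hessian $-\mathrm{Id}$.

Place three trackers, the *anchors*, at such points $-Rn_k+o(1)$. By Eq. (9), their rescaled fields converge to the fixed waves. Replace the waves by these fields. By induction along the wiring, all nominal positions and commands change arbitrarily little when $R$ is large.

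This fixes $N$. We set $r^*(\psi,p)=P(q)$, where $q$ is the state with $E=0$.

### Reciprocal mobilities and their training

Assign levels $\ell=1,\dots,8$ to the cores, shell particles, anchors, relays of the pupils, pupils, markers, steering relays and thrusters, in this order. Apart from the symmetric weights between cores, every weight $w_{ij}$ points to a lower level. For each weight, put

$$\omega_{ij}^*=\omega^*_{ji}=\beta^{\ell_i}w_{ij},$$

with $\beta$ small. Between two pupils, put

$$\omega^*_{ij}=\beta^6\sum_{\text{markers}}\gamma K(p_i^\sigma-p_j^\sigma)/K(R),$$

where $\gamma,\sigma,R$ belong to the marker. All other entries vanish. The matrix $\omega^*(p)$ is symmetric, and uniformly in $p$,

$$\beta^{-\ell_i}\omega_{ij}^*=w_{ij}+O(\beta). \tag{17}$$

Let $\omega^0$ be $\omega^*$ with the marker–pupil and pupil–pupil entries set to zero. It does not depend on $p$. Take $c_*=K(2r_c)/N^2$ and a small $\mu>0$. The slide show has three kinds of pictures. In each, all distances not specified are very large.

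1. For each pair $\{i,j\}$, show $i$ and $j$ at distance $2r_c$, with time fraction $(c_0+\mu\omega_{ij}^0)/K(2r_c)$.
2. For each marker, show the pupils in frame $p^\sigma$ and the marker at $x_*$, with time fraction $\mu\beta^6\gamma/K(R)$.
3. For the remaining time, show all particles far apart.

For $0<c_0<c_*$ and small $\mu$, all fractions are positive. This show satisfies Theorem 1(a). By Eq. (16), the weighted average of $K(r_i-r_j)-c_0$ tends to $\mu\omega^*_{ij}(p)$ as the large distances grow.

The fields are bounded and relax exponentially while a picture is held. As the holding times grow, the cycle average of $c_j(r_i,t)-c_0$ therefore tends to this weighted average, whatever the order and the moves. When $\tau_0$ is much longer than a cycle and $t\gg\tau_0$, Eq. (2) makes $\omega_{ij}/(\alpha\tau_0)$ approach the cycle average.

Thus $\omega/(\alpha\tau_0\mu)$ can be brought within any prescribed $\delta_1$ of $\omega^*(p)$. A positive factor in $\omega$ does not affect Eq. (3), so we drop it. With instantaneous fields the same argument applies, and the right-hand side of Eq. (2) preserves the symmetry of $\omega$.

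### Retrieval for all time

Write $F_i^w=\sum_jw_{ij}\nabla K(r_i-r_j)$. For a tracker, let $\zeta_i=r_i-z-e^{\mathrm i\theta}P_i(q)$ be its displacement from its nominal position, where $q$ is the state read from the carts.

By nondegeneracy and compactness, there is $\kappa>0$ such that

$$\zeta\cdot\nabla U_i(P_i+\zeta,q)<-2\kappa|\zeta|\,|\nabla U_i(P_i+\zeta,q)|$$

for every tracker, all $q\in Q$, and all small $\zeta\ne0$.

Choose a radius $\eta_i$ for each tracker, starting at the highest level and making the radii of each lower level sufficiently small. Last, choose a deformation tolerance $\eta_0\le\Delta_0$. Call a configuration *admissible* if $q\in Q$, all $|\zeta_i|\le\eta_i$, and all cart deformations are at most $\eta_0$. Since trackers respond only to lower levels, these choices can ensure the following for every admissible configuration:

- The only possible contacts are the fifteen in each cart, and Eq. (4) holds.
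- Each thruster receives its command within $2\varepsilon_1$.
- For $\nu=0$, the direction of $F_i^w$ for each cart particle is within $\Delta_0/2$ of the inward one.
- A tracker with $|\zeta_i|=\eta_i$ satisfies

$$\zeta_i\cdot F_i^w<-\kappa|\zeta_i|\,|F_i^w|. \tag{18}$$

We choose the remaining constants in the order $\nu$, then $\beta$, then $\delta_1$ and $t_0$, and finally $\delta$. Here $t_0$ is large and the others are small. Suppose that $T<\infty$ is the first time at which an admissibility inequality becomes an equality.

On $[0,T]$, Lemma 1 bounds all speeds by $Cv_0$, with the noise absorbed into $u_i$. The initial errors are $O(\delta)$, so $T>t_0$ for small $\delta$. By Eqs. (8) and (17), the difference $\beta^{-\ell_i}F_i-F_i^w$ is as small as we wish on $[t_0,T]$. We make it less than $\nu\varepsilon_1$. We also make it small enough that Eq. (18) holds for $F_i$, which is possible because that inequality is strict on a compact set.

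**The carts keep their shape.** For small $\nu$, the directions of the cart particles, including noise, are within $\Delta_0$ of the inward ones on $[t_0,T]$. Equation (11) bounds all deformations by $C\delta(1+t_0)$. We make this less than both $\eta_0$ and $\nu\varepsilon_1$.

**The state stays in $Q$.** Take $\nu\le\varepsilon_1$ and $\delta\le\nu\varepsilon_1$. Cores and shell particles then point inward up to $O(\nu\varepsilon_1)$. In the hub frame, each thruster's direction is the inward one plus $\nu(\hat t\cdot G)\hat t+O(\nu\varepsilon_1)$. By Eqs. (10) and (12), the carts have the desired slow-time velocities up to $O(\varepsilon_1)$. Hence Eq. (5) holds on $[t_0,T]$, and $|E|$ cannot reach $\eta$.

**The trackers keep up.** The nominal laboratory positions now move at speed at most $C_1\nu v_0$, where $C_1$ depends on the wiring but not on $\nu$. Suppose $|\zeta_i(T)|=\eta_i$. By continuity, Eq. (18) holds for $F_i$ on a time interval ending at $T$. On that interval,

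$$\frac{d|\zeta_i|}{dt}\le v_0(-\kappa+\delta+C_1\nu)<0$$

for small $\nu$ and $\delta$. This is incompatible with $|\zeta_i|$ first reaching $\eta_i$ at time $T$.

No inequality can become an equality, so the configuration is admissible for all time and Eqs. (4) and (5) follow. With instantaneous fields, the error (8) is absent. This proves Theorem 1. ∎

The proof uses the direction of $F_i$ only where $|F_i|$ exceeds a fixed positive number. It therefore also covers the smooth law $u_i=F_i/(|F_i|^2+F_0^2)^{1/2}$ for small $F_0$. Letting $F_0\to0$ and applying the Arzelà–Ascoli theorem shows that global solutions of Eq. (3) exist.

### Proof of Theorem 2

Let $H=\sum_{i<j}\omega_{ij}K(r_i-r_j)$. Symmetry of $\omega$ gives $F_i=\nabla_iH$, so

$$\dot H=\sum_i\big(v_0|F_i|+F_i\cdot S_i\big)\ge\sum_i|F_i|\,(v_0-|S_i|).$$

The function $H$ is periodic and the signals do not vanish identically. Hence $|S_i|<v_0$ cannot always hold.

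For any constant $b$, the identity $F_i=|F_i|u_i$ gives

$$\frac{d}{dt}\Big(bv_0H-\sum_{i<j}V(|r_i-r_j|)\Big)=\sum_i\Big[|\dot r_i|^2-v_0(1-b|F_i|)\,u_i\cdot\dot r_i\Big].$$

Averaging over a period and applying the Cauchy–Schwarz inequality yields

$$\langle|\dot r|^2\rangle\le v_0^2\,\langle(1-b|F|)^2\rangle.$$

The choice $b=\langle|F|\rangle/\langle|F|^2\rangle$ gives Eq. (6).

For equality, place $N$ particles in a row with spacings $d_j$ defined by $-V'(d_j)=2jv_0/N$. Couple only neighbors, with $\omega_{j,j+1}|K'(d_j)|=j$. The signals along the row are $(1,\dots,1,1-N)$, and every particle moves at speed $(1-2/N)v_0$. Both sides of Eq. (6) equal $(1-2/N)^2$. ∎
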